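# Scaling Exponents Selected by Training in Deep Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When the multiplier $\delta$ of the residual branches of a ResNet with $L$ layers is trained along with the weights, experiments find $\delta\sim L^{-\alpha}$ and weights of size $L^{-\beta}$, with $\alpha+\beta\approx1$. We derive such exponents from the training dynamics, for tanh networks of fixed width with one shared multiplier started at zero. Let the weights start as independent Gaussians of size $L^{-\gamma}$, and let the learning rate of $\delta$ be $L^{-\rho}$ times that of the weights, with $0\le\rho<3$. Gradient flow then selects
$$\alpha=\max\{(1+\rho)/4,\ 1/2-\gamma\}$$
and weight updates of size $L^{-(1-\alpha)}$, in the following sense. For $\rho+4\gamma\ge1$, this holds for every non-degenerate finite dataset, on bounded intervals of rescaled time after learning begins. For $\rho+4\gamma<1$, it holds for $\delta$ on a short interval, and as an upper bound for the updates. For $\rho+4\gamma>1$, we identify the limit of the trained network, also under mini-batch training. For $\gamma=0$, we follow training to zero loss, under a separation condition if $\rho\ge1$, and for targets close to the inputs for every $\rho$. In the latter case, plain gradient flow finds the scaling $\delta\asymp L^{-1/2}$ by itself, with a random prefactor that we compute to leading order.

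## 1 Introduction

A residual network (He et al., 2016) builds its output by adding one correction per layer. With $L$ fully-connected layers of width $d$, it reads
$$h_{k+1}=h_k+\delta\,\sigma(A_kh_k+b_k),\qquad h_0=x\in\mathbb R^d,\tag{1}$$
where $\sigma$ acts on each coordinate. Its behavior at large depth depends on how $\delta$ and the weights scale with $L$. Smoothly varying weights and $\delta=1/L$ give a neural ODE (Chen et al., 2018). Independent weights and $\delta=L^{-1/2}$ give a diffusion. We ask which scaling appears when $\delta$ is itself learned.

### 1.1 Connection to previous work

Cohen, Cont, Rossier and Xu (2021) raised this question and studied it numerically. For $\sigma=\tanh$ and a shared trainable $\delta$, they measured power laws $\delta\sim L^{-\alpha}$ and $A_k\sim L^{-\beta}$. The exponents varied with the learning rate, but their sum stayed close to one. They then derived ODE and SDE limits, taking the exponents and the form of the weights as hypotheses.

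Later theory prescribes the multiplier.

- Marion et al. (2022) classify the scalings at initialization.
- Cont, Rossier and Xu (2022) prove convergence of gradient descent for $\delta=L^{-1/2}$, and examine a trainable $\delta$ numerically.
- Marion et al. (2024) show that gradient flow preserves a neural ODE structure for $\delta=1/L$.
- Bordelon et al. (2023), Chizat (2025) and Chaintron, Chizat and Maass (2026) describe training from random weights at a given residual scale.

Trainable multipliers started at zero are used in practice (Bachlechner et al., 2020; De and Smith, 2020). We know of no earlier theorem that determines the exponent of a learned multiplier.

Several of our tools have known origins. Balance laws between factors of a network appear in Arora et al. (2018) and Du et al. (2018), and the tangent kernel is due to Jacot et al. (2018). Our nonlinear limit is a kernel ResNet of the type studied by Barboni et al. (2022), close to the lazy ODE regime of Chizat (2025). Trained weights depend on the initialization of all layers, so they are not adapted. We handle this with stochastic flows, following Kunita (1990) and Ocone and Pardoux (1989); Gassiat and Suciu (2024) treat a related problem with rough paths. The length estimate in Appendix A.5 follows the continuation method of control theory (Chitour, 2006).

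### 1.2 Our contributions

We study (1) with $\sigma=\tanh$, Gaussian initial weights of size $L^{-\gamma}$, and $\delta=0$ at initialization. The ratio of the two learning rates is $L^{-\rho}$, with $0\le\rho<3$.

1. We compute $\alpha$ and obtain the rule $\alpha+\beta=1$ (Theorem 3.2). On general data the bounds are two-sided over bounded rescaled times if $\rho+4\gamma\ge1$. Otherwise they are two-sided only for $\delta$, over a short time.
2. We locate a transition at $\rho+4\gamma=1$. Above it, the trained network converges to an explicit ODE (Theorem 3.4). For suitable $\gamma$, this yields the two scaling hypotheses of Cohen et al. (2021). At and below it, the hidden state keeps a non-vanishing quadratic variation (Proposition 3.3).
3. For weights of order one, we show that the exponents persist until the loss is zero, under either of two conditions on the targets (Theorem 3.5). For targets close to the inputs, one quadratic equation gives the final $\delta^2$ in all regimes.

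### 1.3 Notations

We write $|\cdot|$ for Euclidean and Frobenius norms, $\circ$ for the coordinatewise product, and $B_R$ for the closed ball of radius $R$ in $\mathbb R^d$. Set $\hat h=(h,1)$ and $\theta_k=(A_k,b_k)$, so that $A_kh+b_k=\theta_k\hat h$. Families $u=(u_k)_{k<L}$ carry the Hilbert norm $\|u\|^2=L^{-1}\sum_k|u_k|^2$. An $n\times n$ matrix $K$ acts on $(\mathbb R^d)^n$ as $K\otimes I_d$. The symbol $\asymp$ denotes two-sided bounds with constants independent of $L$.

## 2 Methodology

### 2.1 Training procedure

Fix data $(x_i,y_i)_{i\le n}$ in $\mathbb R^d\times\mathbb R^d$ and let $J=\frac12\sum_i|h_L(x_i)-y_i|^2$. Let $G_0,\dots,G_{L-1}$ be independent $d\times(d+1)$ matrices with independent standard Gaussian entries. We consider
$$\dot\theta_k=-\nabla_{\theta_k}J,\qquad\dot\delta=-L^{-\rho}\partial_\delta J,\qquad\theta_k(0)=L^{-\gamma}G_k,\qquad\delta(0)=0.\tag{2}$$
Plain gradient flow is $\rho=0$. Writing $\delta=L^{-\alpha_0}\tilde\delta$ and training $\tilde\delta$ amounts to $\rho=2\alpha_0$. For $\rho=\gamma=0$, no hyperparameter depends on the depth.

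The network starts at the identity. With $z=(y_i-x_i)_{i\le n}$, the initial loss is $J_0=|z|^2/2$.

### 2.2 Scaling hypotheses

Cohen et al. (2021) propose two descriptions of trained weights.

- *Hypothesis 1:* $L^\beta\theta_{\lfloor Ls\rfloor}$ converges to a continuous function of $s\in[0,1]$.
- *Hypothesis 2:* $\theta_k$ is a continuous trend of size $L^{-\beta}$ plus the increment $W_{(k+1)/L}-W_{k/L}$ of a non-zero continuous path.

We assume neither. We measure the learned part of the weights by $\mathcal D$, the largest value of $\|\theta-\theta(0)\|$ up to the current time.

## 3 Deep Network Limit

### 3.1 Setup and assumptions

Let $\mathsf g$ be a standard Gaussian vector in $\mathbb R^{d+1}$. For $\gamma=0$, define
$$\Sigma_{ij}=\mathbb E\,\sigma(\mathsf g\cdot\hat x_i)\sigma(\mathsf g\cdot\hat x_j),\qquad K_{ij}=(\hat x_i\cdot\hat x_j)\,\mathbb E\,\sigma'(\mathsf g\cdot\hat x_i)\sigma'(\mathsf g\cdot\hat x_j).$$
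For $\gamma>0$, set $\Sigma_{ij}=K_{ij}=\hat x_i\cdot\hat x_j$. The following is in force throughout.

**Assumption 3.1.** We have $\sigma=\tanh$, $d\ge2$, $\gamma\ge0$ and $0\le\rho<3$. The inputs are distinct, and $z^\top Kz>0$.

For $\gamma=0$, the last condition only says that $z\ne0$. For $\gamma>0$, it says that some affine map fits the data better than the identity.

Define the exponents and the rescaled training time by
$$\alpha=\max\Big\{\frac{1+\rho}4,\ \frac12-\gamma\Big\},\qquad\beta=1-\alpha,\qquad\tau=L^{1-2\alpha}t.\tag{3}$$

### 3.2 Informal derivation of the exponents

As $\delta$ grows from zero, two mechanisms can change the output.

The first is a coherent update of the weights, whose effect is $L|\delta|\mathcal D$. The multiplier and the update enter as a product, so gradient flow balances them: $L^\rho\delta^2\approx L\mathcal D^2$. The effect therefore reaches order one at $|\delta|=L^{-(1+\rho)/4}$.

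The second is the random walk formed by the initial weights, whose effect is $|\delta|L^{1/2-\gamma}$. It reaches order one at $|\delta|=L^{\gamma-1/2}$.

The growth of $\delta$ should stop at the smaller of these two values. This is (3).

### 3.3 Statement of the results

**Theorem 3.2 (Exponents for general data).** For every $\varepsilon>0$ there is $C$ such that, for large $L$, the following holds with probability at least $1-\varepsilon$. There is a time $\tau_1\le C\log L$ such that, for all $\tau\ge\tau_1$ and with $\langle\tau\rangle=(1+\tau-\tau_1)^{1/2}$,
$$J\le J_0-\frac1C,\qquad|\delta|\ge\frac{L^{-\alpha}}{C\langle\tau\rangle},\qquad\mathcal D\le C\langle\tau\rangle L^{-\beta}.$$
Moreover:

(i) If $\rho+4\gamma\ge1$, then $|\delta|\le C\langle\tau\rangle L^{-\alpha}$ and $\mathcal D\ge L^{-\beta}/C$ for all $\tau\ge\tau_1$.

(ii) If $\rho+4\gamma<1$, then $\tau_1\le CL^{\rho+4\gamma-1}$, and $|\delta|\le CL^{-\alpha}$ for $\tau\le1/C$.

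**Proposition 3.3 (Diffusive regime).** Let $\rho+4\gamma\le1$, $B\ge1$ and $\varepsilon>0$. There is $c>0$ such that, for large $L$, the following holds with probability at least $1-\varepsilon$. Every network with $B^{-1}\le L^\alpha|\delta|\le B$ and $\|\theta-\theta(0)\|\le BL^{-\beta}$ satisfies $\sum_k|h_{k+1}-h_k|^2\ge c$ at each training input.

To describe the other regime, let $\mathcal H$ be the space of matrix-valued functions $V(s,G)$ that are square integrable for $s$ uniform on $[0,1]$ and $G$ distributed as $G_0$. Let $\Gamma(G,h)=\sigma'(G\hat h)$ if $\gamma=0$, and $\Gamma=(1,\dots,1)$ if $\gamma>0$. Denote by $\mathcal J(V)$ the loss of the map $x\mapsto H_1$ defined by
$$\frac{dH_s}{ds}=\mathbb E_G\big[\Gamma(G,H_s)\circ V(s,G)\hat H_s\big],\qquad H_0=x.\tag{4}$$
Put $g=-\nabla\mathcal J(0)$, so that $\|g\|^2=z^\top Kz$. We show that the system
$$a'=-\langle\nabla\mathcal J(aU),U\rangle,\qquad U'=-a\nabla\mathcal J(aU)\tag{5}$$
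has a unique solution on $\mathbb R$ with $(a,U)\sim e^{\|g\|\tau}(1,g/\|g\|)$ as $\tau\to-\infty$. We call it the *limit orbit*. Along it, $a=\|U\|>0$, and the loss decreases strictly from $J_0$ to a limit $J_*$.

**Theorem 3.4 (Smooth regime).** Let $\rho+4\gamma>1$ and $\ell\in(J_*,J_0)$. Let $(\bar a,\bar U)$ be the point of the limit orbit with loss $\ell$. Then $\bar U$ is bounded and continuous. With probability tending to one, the loss under (2) falls to $\ell$. At the first time that $J\le\ell$, we have in probability
$$L^\alpha|\delta|\to\bar a,\qquad\Big\|\Big(\operatorname{sign}(\delta)L^\beta(\theta_k-\theta_k(0))-\bar U(k/L,G_k)\Big)_k\Big\|\to0,\qquad\max_k|h_k-H_{k/L}|\to0.$$
Here the input $x$ is arbitrary and $H$ solves (4) with $V=\bar a\bar U$. If $\gamma>0$, then $\bar U$ does not depend on $G$, and the weights converge uniformly in $k$.

The same conclusions hold for the mini-batch version of (2) with step size $\eta$, provided $\eta L^{1-2\alpha}\to0$. Each epoch partitions the data in any way and takes one step on the summed loss of each batch. In particular, any depth-independent step size is allowed when $\rho>1$.

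For the last result, set $\Delta=\min_{i\ne j}|y_i-y_j|$ and
$$\xi=L^{-1/2}\sum_{k<L}\big(\sigma_L(G_k\hat x_i)\big)_{i\le n},\qquad\sigma_L(v)=L^\gamma\sigma(L^{-\gamma}v).$$
By the central limit theorem, $\xi$ converges in law to $\mathcal N(0,\Sigma\otimes I_d)$.

**Theorem 3.5 (Training to zero loss).** Let $\gamma=0$ and $\varepsilon>0$. Assume one of the following.

(a) $\rho\ge1$ and $|z|^2\le\Delta^2/2$; or $\rho>1$ and $J_*<\Delta^2/4$.

(b) $|z|\le c_0$, where $c_0>0$ depends only on the inputs, $\rho$ and $\varepsilon$.

Then for large $L$, with probability at least $1-\varepsilon$, the flow (2) converges to a network with zero loss, and
$$|\delta_\infty|\asymp L^{-\alpha},\qquad\mathcal D_\infty\asymp L^{-\beta}.$$
In case (b) we also have $\|\theta(\infty)-\theta(0)\|\asymp L^{-\beta}$ and
$$L\delta_\infty^2\,\big(\xi^\top K^{-1}\xi+L^\rho\delta_\infty^2\big)=z^\top K^{-1}z\,\big(1+O(|z|)\big),\tag{6}$$
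where the constant in $O(|z|)$ does not depend on $z$ or $L$.

### 3.4 Remarks on the results

**The two hypotheses.** If $\gamma>\beta$, Theorem 3.4 gives Hypothesis 1, up to a global sign. If $\gamma=1/2$, the initial weights are Brownian increments, and it gives Hypothesis 2 up to a uniform error $o(L^{-\beta})$. In both cases, plain gradient flow selects $(\alpha,\beta)=(1/4,3/4)$.

**Linear and nonlinear limits.** For $\gamma>0$, equation (4) is the linear ODE of Cohen et al. (2021), so $J_*$ is at least the loss of the best affine fit. For $\gamma=0$, the updates are still small, but the network can interpolate nonlinear data.

**The scaling $L^{-1/2}$.** For $\rho<1$, equation (6) gives
$$L\delta_\infty^2\approx\frac{z^\top K^{-1}z}{\xi^\top K^{-1}\xi}.$$
The prefactor depends on the initialization even at infinite depth. For $\rho>1$, it gives instead $|\delta_\infty|\approx(z^\top K^{-1}z)^{1/4}L^{-(1+\rho)/4}$. For any $\gamma$, under the parametrization $\delta=L^{-\alpha_0}\tilde\delta$, formula (3) returns $\alpha=\alpha_0$ only for $\alpha_0=1/2$. The neural ODE parametrization $\alpha_0=1$ leads to $\alpha=3/4$.

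**What is not proved.** For $\rho+4\gamma<1$ and general data, we have no matching upper bound on $\delta$ beyond a short time, and no lower bound on $\mathcal D$. Outside Theorem 3.5, the exponents may change once $\tau$ is a power of $L$.

### 3.5 Link with numerical experiments

Cohen et al. (2021) use a constant step size and report values of $\alpha$ between $0.53$ and $0.73$, with $\alpha+\beta\approx1$. In our setting, exponents in $(1/2,1)$ correspond exactly to $1<\rho<3$, where Theorem 3.4 applies with a constant step.

Smaller values of $\rho$ are incompatible with a constant step at the minimizer of Theorem 3.5(b). Its proof gives $\partial_\delta^2J\asymp L^{2\alpha}$ there. Linear stability requires $\eta L^{2\alpha-\rho}=O(1)$, which for fixed $\eta$ means $\rho\ge1$.

We do not claim to reproduce the individual measured values. They were obtained at finite depth with a limited number of updates.

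## 4 Conclusion

For tanh ResNets with a shared multiplier started at zero, the depth exponents result from a competition between the learned drift and the initial noise. The same competition decides whether the hidden state is smooth or diffusive. Open problems include the long-time behavior on general data when $\rho+4\gamma<1$, and networks with ReLU activations and one multiplier per layer.

## Appendix A. Proofs of the Results in Section 3

### A.1 Setup

Write
$$\delta=L^{-\alpha}a,\qquad\theta_k=L^{-\gamma}G_k+L^{-\beta}u_k,\qquad\kappa=L^{4\alpha-1-\rho},\qquad\nu=L^{1/2-\alpha-\gamma}.$$
Always $\kappa\ge1\ge\nu$. We have $\kappa=1$ if and only if $\rho+4\gamma\ge1$, and $\nu=1$ if and only if $\rho+4\gamma\le1$.

Let $\Psi(a,u)=(h_L(x_i)-x_i)_i$ and $r=z-\Psi$. In the time $\tau$, (2) becomes
$$a'=\kappa\,\partial_a\Psi\cdot r,\qquad u'=(D_u\Psi)^*r,\qquad J'=-a'^2/\kappa-\|u'\|^2.\tag{7}$$
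By Cauchy–Schwarz,
$$\|u(\tau)-u(\tilde\tau)\|^2+|a(\tau)-a(\tilde\tau)|^2/\kappa\le J_0|\tau-\tilde\tau|,\tag{8}$$
so the flow exists for all times. With $P_{j,k}=\partial h_k/\partial h_j$ and a superscript for the data point, the chain rule gives
$$u_k'=a\sum_i\Big(\sigma'(\theta_k\hat h^i_k)\circ(P^i_{k+1,L})^\top r_i\Big)(\hat h^i_k)^\top.\tag{9}$$

We use the following notation:
$$Xu=\frac1L\sum_k\big(\sigma_L'(G_k\hat x_i)\circ u_k\hat x_i\big)_i,\qquad v=\nu\xi+Xu,\qquad K_L=XX^*,\qquad g_L=X^*z,$$
$$m=\nu+\|u\|,\qquad S=|a|m,\qquad\tilde S=S+L^{-\beta}\|u\|.$$
The operator $X$ is uniformly bounded, and $K_L\to K$ in probability.

For $\gamma=0$, both $K$ and $\Sigma$ are positive definite. Indeed, suppose that $\sum_ic_if(\mathsf g\cdot\hat x_i)$ vanishes identically, with $f=\sigma$ or $f=\sigma'$. The $\hat x_i$ are pairwise non-parallel. Fix $i$ and, for each $j\ne i$, differentiate in a direction orthogonal to $\hat x_j$ but not to $\hat x_i$. This gives $c_if^{(n-1)}\equiv0$, so $c_i=0$.

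Next we separate the initial weights from the updates. With $q=\nu a$, we have $h_{l+1}=F_l(h_l)+e_l(h_l)$, where
$$F_l(h)=h+qL^{-1/2}\sigma_L(G_l\hat h),\qquad e_l(h)=aL^{-\alpha}\big[\sigma(\theta_l\hat h)-\sigma(L^{-\gamma}G_l\hat h)\big].$$
Since $\alpha+\beta=1$,
$$|e_l(h)|\le\frac{|a||u_l||\hat h|}L,\qquad|De_l(h)|\le C_R\frac{|a|(1+|G_l|)|u_l|}L\quad\text{on }B_R.\tag{10}$$
Let $\Phi_{j,k}(\cdot,q)=F_{k-1}\circ\dots\circ F_j$, read as the identity for $k\le j$. Here $\circ$ denotes composition.

**Lemma A.1 (The initial flow).** For all $R$ and $M$ there is a random $\Lambda\ge1$, with all moments bounded uniformly in $L$, with the following properties on $B_{R+2}\times[-M,M]$. It bounds the derivatives in $(x,q)$ of order at most three of every $\Phi_{j,k}$, and $|\Phi_{0,k}(x,q)-x|\le\Lambda(k/L)^{1/4}$.

*Proof.* Let $Z_{j,k}$ be a partial derivative of $\Phi_{j,k}$ of any order. Its increment in $k$ is odd in $G_k$, so it is a martingale. The derivatives of $\sigma_L$ of positive order are bounded uniformly in $L$. Hence the increment is at most $L^{-1/2}$ times a polynomial in $|G_k|$ times $|Z_{j,k}|+Q$, where $Q$ is a polynomial in the derivatives of lower order.

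We apply the Burkholder–Davis–Gundy and Grönwall inequalities, by induction on the order. For every $p$, this gives
$$\|Z_{j,k}\|_{L^p}\le C,\qquad\|Z_{j,k}-Z_{j,k'}\|_{L^p}\le C(|k-k'|/L)^{1/2},$$
with $C$ growing polynomially in $|x|$.

For $j<j'\le k$, we have $\Phi_{j,k}(x,q)=\Phi_{j',k}(\Phi_{j,j'}(x,q),q)$, and the two maps are independent. The inner map and its derivatives differ from those of the identity by $O(((j'-j)/L)^{1/2})$ in every $L^p$. The chain rule and the mean value theorem give the same bound for $Z_{j,k}-Z_{j',k}$. Increments in $(x,q)$ are controlled by one more derivative.

Finally, interpolate linearly in $j/L$ and $k/L$, and apply Kolmogorov's continuity criterion with $p$ large. ∎

**The good event.** Fix $\varepsilon$. For suitable constants and large $L$, the following hold together with probability at least $1-\varepsilon$:

- $\max_k|G_k|\le\log L$ and $\|G\|\le C$;
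- $|\xi|\le C$, $|\xi\cdot z|\ge|z|/C$ and $\|g_L\|\ge|z|/C$;
- $\Lambda\le C_{R,M}$ for all integers $R,M$.

We work on this event, and intersect it with finitely many others when needed. Constants may depend on $\varepsilon$. In Lemmas A.3 and A.4, when $\gamma=0$, they are uniform over $0<|z|\le1$ unless marked $C_z$. How large $L$ must be may depend on $z$.

### A.2 Estimates that hold for all updates

Telescoping $\Phi_{l,k}(h_l)$ in $l$ gives the pathwise identity
$$h_k=\Phi_{j,k}(h_j)+\sum_{l=j}^{k-1}M_{l,k}(h_l)\,e_l(h_l),\qquad M_{l,k}(h)=\int_0^1D\Phi_{l+1,k}\big(F_l(h)+te_l(h)\big)\,dt.\tag{11}$$
It does not require $u$ to be adapted.

Below, $|q|$ and $|a|\|u\|$ are bounded. For large $L$, the maps $F_l+te_l$ then send $B_R$ into $B_{R+2}$, with derivative bounded by $2$ in operator norm.

For the layers between $j$ and $k$, let $N$ be the largest $C^2(B_{R+2})$ norm of the maps $\Phi_{l,l'}(\cdot,q)-\mathrm{id}$ with $j\le l\le l'\le k$. Let
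$$W=\frac{|a|}L\sum_{l=j}^{k-1}(1+|G_l|)|u_l|.$$
Since $\Phi_{l,l'}(\cdot,0)=\mathrm{id}$, we have $N\le C\Lambda|q|$. Also $W\le C|a|\|u\|$.

**Lemma A.2.** Suppose that $N\le1$, $W\le W_0$ and $h_j,\dots,h_{k-1}\in B_R$. With constants depending only on $d$, $R$ and $W_0$,
$$h_k=h_j+\sum_le_l(h_l)+O(N),\qquad P_{j,k}=I+\sum_lDe_l(h_l)P_{j,l}+O(N).\tag{12}$$
In particular, $|h_k-h_j|+|P_{j,k}-I|\le C(N+W)$. For $j=0$, we also have $|\partial_ah_k|\le C\Lambda m$ and
$$\partial_ah_k=\nu\,\partial_q\Phi_{0,k}+\sum_l\Big(\frac{e_l(h_l)}a+De_l(h_l)\,\partial_ah_l\Big)+O(\Lambda^2\nu S).\tag{13}$$

*Proof.* On $B_R$ we have $|M_{l,k}-I|+|D_hM_{l,k}|\le CN$ and $|\partial_aM_{l,k}|\le C\Lambda\nu$. The first relation in (12) follows from (10) and (11).

Now differentiate (11) in $h_j$ and in $a$, noting that $e_l$ is linear in $a$. The coefficients of $P_{j,l}$ and of $\partial_ah_l$ are bounded by numbers independent of $k$ whose sum is at most $CW$. The discrete Grönwall lemma gives $|P_{j,k}|\le C$ and $|\partial_ah_k|\le C\Lambda m$. Replacing $M_{l,k}$ by $I$ in the differentiated identities costs the stated errors. ∎

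**Lemma A.3 (Expansion at the identity).** If $S\le1/C$, then $|\Psi|\le CS$ and
$$\|D_u\Psi-aX\|\le C|a|\tilde S,\qquad|\partial_a\Psi-v|\le Cm\tilde S,\qquad|\Psi-av|\le CS\tilde S.$$

*Proof.* Take $R=\max_i|x_i|+1$. By Lemma A.2 and induction on $k$, the trajectories stay in $B_R$, and $|h_k-x|+|P_{j,k}-I|\le CS$. Therefore
$$|\sigma'(\theta_k\hat h_k)-\sigma_L'(G_k\hat x)|\le C\big(|G_k|S+L^{-\beta}|u_k|\big).$$
The formula for $(D_u\Psi)^*$ in (9) now gives the first bound.

In (13) we have $\partial_q\Phi_{0,L}=\xi+O(|q|)$. Taylor's formula gives $\sum_le_l/a=Xu+O(\|u\|\tilde S)$. The remaining terms are $O(mS)$. This proves the second bound. The third follows by integrating in $a$ from $0$. ∎

### A.3 Proofs of Theorem 3.2 and Proposition 3.3

**Lemma A.4 (Leaving the identity).** Fix a small enough $\vartheta>0$, and let $\tau_1$ be the first time that $S=\vartheta|z|$. On $[0,\tau_1]$, $a$ has the sign of $\xi\cdot z$, and
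$$m\asymp\nu+|a|/\sqrt\kappa,\qquad|a|'\ge\tfrac34\sqrt\kappa\,\|g_L\|\,|a|,\qquad\int_0^\tau|a||r|\le Cm.$$
Moreover $J(\tau_1)\le J_0-\vartheta|z|^2/C$. If $\nu=1$, then $\tau_1\le C/\kappa$. If $\kappa=1$, then $\tau_1\le C_z\log L$ and $\|u(\tau_1)\|\ge1/C_z$.

*Proof.* We work first up to time $\min(\tau_1,\log^2L)$. By (8), $\tilde S\le2\vartheta|z|$ there. Put $w=v\cdot z$. Lemma A.3 gives
$$a'=\kappa\big(w+O(\vartheta m|z|)\big),\qquad u'=a\big(g_L+O(\vartheta|z|)\big),\qquad w'=a\|g_L\|^2(1+O(\vartheta)).$$
These estimates are invariant under a change of sign of $(a,u,w)$. We may therefore assume $w_0=\nu\,\xi\cdot z>0$, so that $m(0)|z|\le Cw_0$.

As long as $a\ge0$, we have $|z|m'\le Cw'$, and hence $m|z|\asymp w$. For small $\vartheta$ this gives $a'=\kappa w(1+O(\vartheta))>0$, so $a$ stays non-negative. Comparing $(w^2)'$ with $(a^2)'$ yields
$$w^2=w_0^2+(1+O(\vartheta))\|g_L\|^2a^2/\kappa.\tag{14}$$
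This proves the first two displayed claims. The third follows from $|r|\le|z|$ and the equation for $w'$.

We also have $a'\ge\kappa w_0/2$. If $\nu=1$, then $S\ge a$, so $\tau_1\le C/\kappa$. If $\kappa=1$, then $S\ge a^2/C$. In that case $a$ reaches $\nu/C_z$ within unit time and then grows exponentially, so $\tau_1\le C_z\log L$. In both cases the restriction to $\tau\le\log^2L$ is harmless.

At $\tau_1$,
$$J_0-J=\Psi\cdot z-\tfrac12|\Psi|^2\ge aw-C\vartheta S|z|\ge S|z|/C.$$
Finally, if $\kappa=1$, then $a$ and $w$ are of order one at $\tau_1$. By (14), $\langle g_L,u\rangle=w-w_0\ge1/C_z$. ∎

**Proof of Theorem 3.2.** Since $\nu=1$ or $\kappa=1$, Lemma A.4 shows that $a$ and $u$ are bounded on $[0,\tau_1]$. For $\tau\ge\tau_1$, the loss is at most $J_0-1/C$, so $|\Psi|\ge1/C$. Lemma A.3 then forces
$$|a|(\nu+\|u\|)\ge1/C.\tag{15}$$
By (8), $\|u\|\le C\langle\tau\rangle$, and $|a|\le C\langle\tau\rangle$ if $\kappa=1$. Together with Lemma A.4, this proves everything except the upper bound on $\delta$ in (ii).

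For that bound, where $\nu=1$, we show that the loss has a barrier at $a=\pm M$. Let $\varphi(R)^2=\mathbb E\,\sigma(\sqrt{1+R^2}\,\mathsf g_1)^2$ if $\gamma=0$, and $\varphi(R)^2=1+R^2$ if $\gamma>0$.

The chain $k\mapsto\Phi_{0,k}(x_1,\pm M)$ has centered increments. Locally uniformly in the state $h$, their covariance is $L^{-1}(M^2\varphi(|h|)^2I+o(1))$ and their fourth moments are $O(L^{-2})$. The function $\varphi(|h|)$ is Lipschitz. By the diffusion approximation theorem (Stroock and Varadhan, 1979, Section 11.2), the endpoint converges in law to $Z_{M^2}$, where $dZ=\varphi(|Z|)\,dB$ and $Z_0=x_1$.

The process $Z$ is a time-changed Brownian motion in dimension $d\ge2$, so it avoids the origin at positive times. Set $Y=\int_0^{|Z|}dR/\varphi(R)$. By Itô's formula,
$$dY=d\tilde B+\tfrac12\Big(\frac{(d-1)\varphi(|Z|)}{|Z|}-\varphi'(|Z|)\Big)dt,$$
where $\tilde B$ is a real Brownian motion. The inequality $|t\sigma'(t)|\le|\sigma(t)|$ gives $R\varphi'\le\varphi$, so the drift is non-negative. Hence $Y_T\ge\tilde B_T-\min_{t\le T}\tilde B_t$, which tends to infinity in probability. As $\varphi$ is bounded below, so does $|Z_T|$.

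We can thus choose $M$ and then $R$ such that, with probability at least $1-\varepsilon$ and for both signs,
$$|\Phi_{0,L}(x_1,\pm M)-y_1|>|z|+1,\qquad\max_k|\Phi_{0,k}(x_1,\pm M)|\le R-1.$$
Suppose $a=\pm M$ and $\|u\|\le1/C$. By (10), (11) and induction, $|h_k-\Phi_{0,k}(x_1,a)|\le C\Lambda M\|u\|\le1$ for all $k$. Then $J>J_0$, which is impossible along the flow. Since $\|u\|^2\le J_0\tau$, we conclude that $|a|<M$ for $\tau\le1/C$. ∎

**Proof of Proposition 3.3.** Here $\nu=1$. Fix a small $\vartheta$. Lemma A.1, (10) and (11) give $|h_k-x|\le C\vartheta^{1/4}$ for $k\le\vartheta L$. For these $k$,
$$\big|h_{k+1}-h_k-aL^{-1/2}\sigma_L(G_k\hat x)\big|\le C\vartheta^{1/4}|a|L^{-1/2}|G_k|+|e_k|,$$
and $\sum_{k\le\vartheta L}|e_k|^2=O(1/L)$. By the law of large numbers,
$$\Big(\sum_{k\le\vartheta L}|h_{k+1}-h_k|^2\Big)^{1/2}\ge|a|\sqrt\vartheta\,(c-C\vartheta^{1/4})-o(1).$$
For small $\vartheta$ the right side is bounded below by a positive constant. ∎

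### A.4 Proof of Theorem 3.4

Here $\kappa=1$ and $\nu\to0$.

**Step 1: the limit orbit.** The vector field in (4) and its first two derivatives are bounded by $C\|V(s,\cdot)\|_{L^2}(1+|H|)$. By Grönwall's lemma, the gradient
$$\nabla\mathcal J(V)(s,G)=-\sum_i\Big(\Gamma(G,H_s^i)\circ\Big(\frac{\partial H_1^i}{\partial H_s^i}\Big)^{\!\top}(y_i-H_1^i)\Big)(\hat H_s^i)^\top\tag{16}$$
is Lipschitz on bounded subsets of $\mathcal H$. The analogue of (8) makes solutions of (5) global forward in time.

Write (5) as $Y'=\mathcal AY+\mathcal R(Y)$, where $Y=(a,U)$ and $\mathcal A(a,U)=(\langle g,U\rangle,ag)$. The operator $\mathcal A$ is self-adjoint with spectrum $\{0,\pm\|g\|\}$. Its unstable eigenspace is spanned by $Y_+=(1,g/\|g\|)$. On a ball of small radius $R$, the remainder $\mathcal R$ is $O(R^3)$ and has Lipschitz constant $O(R^2)$.

Let $c=\frac23\|g\|$, and let $Y$ be a solution that is $O(e^{c\tau})$ at $-\infty$. Since $3c>\|g\|$,
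$$Y(\tau)=\zeta e^{\|g\|\tau}Y_++\int_{-\infty}^\tau e^{(\tau-\tilde\tau)\mathcal A}\,\mathcal R(Y(\tilde\tau))\,d\tilde\tau$$
for some $\zeta\in\mathbb R$. Indeed, the integral converges, and its difference with $Y$ is a solution of the linear equation that vanishes at $-\infty$.

For given $\zeta$, the right side is a contraction on balls of the norm $\sup_{\tau\le\tau_0}e^{-c\tau}|Y|$, once $\tau_0$ is sufficiently negative. So each $\zeta$ gives exactly one solution. The value $\zeta=1$ defines the limit orbit. Positive values give its time shifts, negative values give their opposites, and $\zeta=0$ gives zero.

The quantity $a^2-\|U\|^2$ is conserved, hence zero. A non-constant solution never meets an equilibrium. Thus $a>0$ and the loss decreases strictly.

**Step 2: compactness.** In probability, $K_L\to K$, and $\pi_L=L^{-1}\sum_k\mathrm{Dirac}_{(k/L,G_k)}$ converges weakly to the law of $(s,G)$. It therefore suffices to treat a deterministic sequence of realizations in the good event for which both convergences hold.

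We take $\xi\cdot z>0$; the other case is identical with $(a,U)$ replaced by its opposite. Shift time so that $\tau_1=0$, and extend $(a,u)$ by zero into the past. By Lemma A.4, $0\le a\le Ce^{c\tau}$ for $\tau\le0$. By (8), $a$ and $u$ are bounded and equicontinuous on $(-\infty,T]$, for each $T$.

On every fixed ball, $N=O(\nu)\to0$. By (10), (12) and induction on $k$, we get $|\hat h_k|\le(|\hat x|+1)e^{|a|\|u\|}$ for large $L$. Hence Lemma A.2 applies to all layers, and the matrices $P_{j,k}$ are bounded.

Integrating (9) gives $\max_k|u_k|\le C\int_{-\infty}^\tau|a|\le C$. Lemma A.2 then gives
$$|h_k-h_j|+|P_{j,k}-I|\le C\big((k-j)/L\big)^{1/2}+o(1).$$

Define $U^L(\tau,s,G)$ as the time integral of the right side of (9) at $k=\min(\lfloor Ls\rfloor,L-1)$, with $\sigma'(\theta_k\hat h_k^i)$ replaced by $\Gamma(G,h_k^i)$. Since $\beta>0$ and $\max_k|G_k|\le\log L$,
$$\max_k|u_k(\tau)-U^L(\tau,k/L,G_k)|\to0.$$
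The functions $U^L$ are uniformly bounded, and are $O(e^{c\tau})$ at $-\infty$. They are Lipschitz in $(\tau,G)$ and equicontinuous in $s$ up to $o(1)$. By Arzelà–Ascoli, along a subsequence $(a,U^L)$ converges locally uniformly to a continuous pair, which we denote by $(a,U)$.

**Step 3: identification.** Uniformly in $l$, in $C^1$ on bounded sets,
$$e_l(h)=\frac aL\Big[\Gamma(G_l,h)\circ u_l\hat h+o(1)\Big].$$
Insert this in (12) and (13). The resulting sums are integrals against $\pi_L$ of functions with at most linear growth in $G$, and $\pi_L$ has bounded second moments. By Grönwall's lemma, $h_k$, $P_{k,L}$ and $\partial_ah_k$ converge uniformly in $k$ to their counterparts for (4) with $V=aU$. This holds along any convergent sequence of times.

Passing to the limit in (7) and (9), and using (16), we find that $(a,U)$ solves (5). It is $O(e^{c\tau})$ at $-\infty$ and has $a\ge0$ for $\tau\le0$. It is non-zero, because its loss at time $0$ is below $J_0$. By Step 1, it is a time shift of the limit orbit.

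The limiting loss is strictly decreasing. Hence the hitting time of $\ell$ converges, and the limit at that time is $(\bar a,\bar U)$ for every subsequence. Local uniform convergence of $U^L$, its boundedness and the tightness of $\pi_L$ give the convergence of the weights in $\|\cdot\|$. For $\gamma>0$ there is no dependence on $G$, so the convergence is uniform in $k$.

**Step 4: mini-batches.** An epoch advances $\tau$ by $\lambda=\eta L^{1-2\alpha}\to0$. We first replace Lemma A.4. Let $Z=m+|a|$, $w=v\cdot z$ and $w^\pm=w\pm\|g_L\|a$. While $Z\le\vartheta$, the parameters vary by $O(\lambda Z)$ within an epoch. Lemma A.3 then gives the increments over one epoch:
$$\Delta a=\lambda\big(w+O(\vartheta Z)\big),\qquad\Delta u=\lambda\big(ag_L+O(\vartheta Z)\big).$$
Consequently,
$$\Delta w^\pm=\lambda\big(\pm\|g_L\|w^\pm+O(\vartheta Z)\big),\qquad\Delta Z\le C\lambda\big(|w^+|+|w^-|+\vartheta Z\big).$$
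Initially $w^+=w^-\ge Z/C$. Choose $B$ large and then $\vartheta$ small. By induction, $|w^-|\le w^+$, $Z\le Bw^+$ and $\Delta w^+\ge\frac34\lambda\|g_L\|w^+$. Also $w^+\le CZ$.

Thus $Z$ reaches $\vartheta$. Taking that moment as the origin of time, $Z\le Ce^{c\tau}$ in the past.

In place of (8), stop the iteration when it leaves a large ball. Choose the ball so that its interior contains the limit orbit down to a level below $\ell$. Inside it, Lemma A.2 bounds all gradients, so Steps 2 and 3 apply with sums in place of time integrals. The batch gradients converge locally uniformly in time, and over an epoch their limits add up to the full gradient. The limit is non-zero and has $w^+\ge0$ in the past, so it is a time shift of the limit orbit. In particular, the level $\ell$ is reached before the ball is left. ∎

### A.5 Proof of Theorem 3.5(a)

Here $\kappa=1$. By Theorem 3.2, or by the proof of Theorem 3.4, there is a time $\tau_2\ge\tau_1$ up to which $(a,u)$ is bounded and at which $J\le\min(J_0,\Delta^2/4)-1/C$.

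For $i\ne j$ we have $|r_i|+|r_j|\le2\sqrt J$. After $\tau_2$, the outputs $(h_L^i)_i$ therefore stay in a fixed compact set $\mathcal C$ of configurations of distinct points. On $\mathcal C$, the kernel $K$ evaluated at the outputs has smallest eigenvalue at least some $2\lambda_0>0$. Choose $R$ such that $\mathcal C\subset(B_{R-2})^n$.

**Step 1: a gradient inequality.** Put $Y=1+|a|+\|u\|$. We claim that there is $c>0$ with the following property. For every fixed $Y_{\max}$, outside an event of probability $o(1)$,
$$\|u'\|\ge c|r|/Y\qquad\text{whenever }\tau\ge\tau_2\text{ and }Y\le Y_{\max}.\tag{17}$$

Let $I_j$ consist of the last $\lceil4^{-j}L\rceil$ layers. Since $\gamma=0$, their initial flow is that of a network of depth $|I_j|$ with amplitude $q(|I_j|/L)^{1/2}$. Let $\Lambda_j$ be the corresponding variable of Lemma A.1, with $M=1$. Its fourth moments are bounded, so we may add to the good event the condition that $\Lambda_j\le C\sqrt{1+j}$ for all $j$.

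For each fixed $j$, the uniform law of large numbers gives two more properties with probability $1-o(1)$. The average of $|G_k|^2$ over $I_j$ is at most $2d(d+1)$. The empirical kernel built from $(G_k)_{k\in I_j}$ is at least $\lambda_0I$ on $\mathcal C$.

Fix a large $B$, and take the least $j$ with $2^j\ge B(1+|a|Y)$. Only finitely many $j$ occur for $Y\le Y_{\max}$. On the layers $I_j$,
$$N+W\le C|a|2^{-j}\big(\sqrt{1+j}+\|u\|\big)\le C\sqrt{\log B}/B=:\vartheta.$$
Each layer moves the state by at most $\sqrt d\,|\delta|\le1$. Backward induction from $k=L$, using Lemma A.2, shows that on $I_j$ the states lie in $B_R$ and
$$|h_k-h_L|+|P_{k,L}-I|\le C\vartheta.$$
For $k\in I_j$, formula (9) becomes
$$u_k'=a\sum_i\big(\sigma'(G_k\hat h_L^i)\circ r_i\big)(\hat h_L^i)^\top+O\Big(|a||r|\big(\vartheta(1+|G_k|)+L^{-\beta}|u_k|\big)\Big).$$
Therefore
$$\|u'\|\ge|a||r|2^{-j}\big(\sqrt{\lambda_0}-C\vartheta-o(1)\big).$$
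Choose $B$ so that $C\vartheta\le\sqrt{\lambda_0}/2$. By (15), $|a|Y\ge1/C$, so $2^j\le C|a|Y$. This proves (17), with $c$ independent of $Y_{\max}$.

**Step 2: finite length.** Let $\mathsf s$ be the arc length of $(a,u)$ after $\tau_2$. By (7) and (17),
$$\frac{d|r|}{d\mathsf s}\le-\frac c{Y(\tau_2)+2\mathsf s}.$$
The right side is not integrable at infinity, and $0\le|r|\le|z|$. So $\mathsf s$ is bounded by a constant $\mathsf s_*$ that does not depend on $Y_{\max}$. If $Y_{\max}$ exceeds the resulting bound on $Y(\tau_2)+2\mathsf s_*$, then (17) holds forever.

The flow therefore converges, and $r$ decays exponentially. Since $(a,u)$ is bounded, (15) gives $|a_\infty|\asymp1$. Theorem 3.2(i) gives the lower bound on $\mathcal D_\infty$. ∎

### A.6 Proof of Theorem 3.5(b)

Constants in this section do not depend on $z$. We may assume $|K_L-K|\le|z|$, so that $K_L$ is uniformly positive definite. Define
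$$\mu=\nu+(|z|/\sqrt\kappa)^{1/2},\qquad\mathcal I=v^\top K_L^{-1}v-a^2/\kappa,\qquad\mathsf s(\tau)=\int_0^\tau|a||r|.$$
The quantity $\mathcal I$ would be conserved if $\Psi$ were exactly $av$. While $\tilde S$ is small, Lemma A.3 gives
$$v'=aK_Lr+O(|a|\tilde S|r|),\qquad a'/\kappa=v\cdot r+O(m\tilde S|r|).$$
Together with (7), it follows that
$$|\mathcal I'|\le C\tilde Sm\,\mathsf s',\qquad m\le\nu+C\mathsf s,\qquad|r|'\le-a^2|r|/C.\tag{18}$$
By Lemma A.4, at time $\tau_1$ we have $m\asymp\nu+|z|/(m\sqrt\kappa)$. Hence $m\asymp\mu$ and $\mathsf s\le C\mu$ at that time.

**Step 1: bounds for all times.** Fix a large $B$, and consider the maximal interval on which $\mathsf s\le B\mu$ and $S\le B|z|$. It extends beyond $\tau_1$. On it, $\tilde S\le2B|z|$ for large $L$. Lemma A.3 and (18) give
$$|\Psi-av|\le C_B|z|^2,\qquad\big|\mathcal I-\nu^2\xi^\top K_L^{-1}\xi\big|\le C_B|z|\mu^2.\tag{19}$$
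We take $c_0$ small in terms of $B$. The constants in the rest of this step then do not depend on $B$.

After $\tau_1$, we have $J\le J_0-|z|^2/C$, so $|z|/C\le|\Psi|\le2|z|$. Thus $|a||v|\asymp|z|$. Since $|\xi|\asymp1$, the second bound in (19) gives
$$|v|^2\le C\big(\mu^2+\mu^4/|v|^2\big),$$
so $|v|\le C\mu$. It also gives
$$C|v|^2\ge\frac1C\Big(\nu^2+\frac{|z|^2}{\kappa\mu^2}\Big)-C_B|z|\mu^2.$$
The bracket is at least $\mu^2/16$. Hence
$$|v|\asymp\mu,\qquad|a|\asymp|z|/\mu.$$
By the last inequality in (18),
$$\int_{\tau_1}^\tau|a||r|\le\frac{C\mu}{|z|}\int_{\tau_1}^\tau a^2|r|\le C\mu.$$
So $\mathsf s\le C\mu$, $m\le C\mu$ and $S\le C|z|$. If $B$ exceeds these constants, the interval is $[0,\infty)$.

**Step 2: the final network.** By (18), $r$ decays exponentially. By (7), $(a,u)$ converges. In the limit $\Psi=z$, so $av=z+O(|z|^2)$. Multiplying the second bound in (19) by $a^2\asymp|z|^2/\mu^2$ gives
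$$a^2\nu^2\,\xi^\top K^{-1}\xi+a^4/\kappa=z^\top K^{-1}z+O(|z|^3).$$
Since $a^2\nu^2=L\delta^2$ and $a^4/\kappa=L^{1+\rho}\delta^4$, this is (6).

For fixed $z$, $\mu$ is bounded above and below uniformly in $L$. So $|a_\infty|\asymp1$ and $u$ is bounded. It remains to bound $Xu_\infty=v_\infty-\nu\xi$ from below.

If $\rho>1$, then $\nu\to0$ and $|v_\infty|\asymp\mu$, which suffices.

If $\rho\le1$, then $\nu=1$ and $v_\infty=z/a_\infty+O(|z|)$. Hence
$$|Xu_\infty|\ge\operatorname{dist}(\xi,\mathbb Rz)-C|z|.$$
The limit law of $\xi$ is a non-degenerate Gaussian in dimension $nd\ge2$. So the distance is at least $1/C$ with probability at least $1-\varepsilon$, and the bound follows for small $c_0$. ∎
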